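# How far can Bayesian Sets grow a list? Worst-case limits for Beta priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian Sets ranks candidate items from a seed of examples. Its score satisfies a generalization bound that does not involve the number of features $N$. We show that its ranking has no such guarantee, even when one feature is exactly the indicator of the desired list. We construct sparse data in which two random examples usually identify a list of order $N$ items. Yet for every Beta prior, nearly every list, and every seed taken from that list, whatever its size, Bayesian Sets places only a small fraction of the list among its leading new items. We also determine, up to absolute constants, the worst-case fraction of such a list that is missed with $m$ random examples and $N\ge3$ features. For the best prior fixed in advance with hyperparameters at least $\gamma$, it is $\min\{1,N/m+(1+m/\gamma)^{-1/(N-1)}\}$. For the best Beta prior tuned to the candidate pool, it is $\min\{1,N/m\}$. A two-point prior in the same independent-feature model attains the optimal rate, $\min\{1,(\log N)/m\}$.

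**Keywords** Set completion · Ranking · Bayesian Sets · Lower bounds

## 1 Introduction

We want to know how many examples Bayesian Sets needs before it can complete a list. Consider a favorable version of the problem. A user is looking for all the festivals in a city, and one website happens to list exactly those festivals. The user names a few, and the ranking algorithm is told which websites mention each candidate. The answer is one of its features, so it only has to notice which one.

Letham, Rudin and Heller (2013) built a successful list growing system around Bayesian Sets, with one feature for each internet domain. They proved that the expected score of a new relevant item is not much below the average score of the seed, however the features depend on each other. One of their bounds is free of the number of features, and they read it as evidence that the method may escape the curse of dimensionality. These bounds do not compare relevant items with irrelevant ones. The natural improvement would be a guarantee on the ranked list itself.

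We determine how far such an improvement can go when the desired list is one of the $N$ features. With a fixed Beta prior, the worst-case loss from $m$ examples eventually decays as $m^{-1/(N-1)}$, the usual form of the curse of dimensionality. The lower bound also covers the empirical prior used in their system.

One might hope to repair this with a better prior or a better seed. Our main result is an example that defeats both repairs together. The prior may have $2N$ separate hyperparameters chosen after inspecting all the candidates. The seed may be chosen by someone who knows both the prior and the answer. Even so, for 99% of the lists in the example, any seed consisting of half the list gives average precision at most 0.03 on the other half. Two random items identify each of these lists with probability at least 0.99.

These are worst-case statements about the ranking step on a fixed pool of candidates. They do not contradict the earlier theorems or experiments. They also locate the difficulty in this setting: it disappears if we keep the independence assumption and give up the Beta prior.

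## 2 Algorithm

We first describe the ranking step and how we evaluate it.

**Feature space:** A *web* is a finite set of items together with subsets $A_1,\dots,A_N$, called *domains*. We put $x_j=1$ if $x\in A_j$ and $x_j=0$ otherwise. Different items may have the same features. Throughout, the desired list $R$, called the *target*, is one of the nonempty domains.

**Ranking:** A seed $S$ is a sequence of $m\ge1$ items, of which $t_j$ lie in $A_j$. Bayesian Sets (Ghahramani and Heller 2005) models the features as independent Bernoulli variables with parameters $\theta_j$, and ranks by $p(x\mid S)/p(x)$. Under the *Beta prior* $\theta_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$, with $\alpha_j,\beta_j>0$, this is the same as ranking by

$$G_S(x)=\sum_{j=1}^N\big(x_ju_j+(1-x_j)v_j\big),\qquad u_j=\log\Big(1+\frac{t_j}{\alpha_j}\Big),\quad v_j=\log\Big(1+\frac{m-t_j}{\beta_j}\Big).\tag{1}$$

The score $f_S$ of Letham et al. is a positive multiple of $G_S$. Subtracting a constant gives the equivalent score

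$$F_S(x)=\sum_{j:\,x\in A_j}(u_j-v_j).\tag{2}$$

Each domain thus gives its items a reward $u_j$ and a penalty $v_j$. The output lists the distinct seed items first, followed by the others in decreasing order of score. Ties are broken by any fixed order.

**Prior:** The *empirical prior* takes $\alpha_j=\kappa_1\bar x_j$ and $\beta_j=\kappa_2(1-\bar x_j)$, where $\bar x_j$ is the fraction of items in $A_j$. Letham et al. use $\kappa_1=2$ and $\kappa_2=5$.

**Feedback:** A round of implicit feedback moves the best non-seed item into the seed.

**Evaluation:** The *loss* is the fraction of $R$ missing from the first $|R|$ positions. *Expected loss* refers to a seed of $m$ independent uniform draws from $R$.

## 3 Theoretical results

We begin with priors that are chosen before the web is seen. Write

$$\rho(\gamma)=(1+m/\gamma)^{1/(N-1)}.$$

**Proposition 1** *Let $N\ge3$ and $m\ge1$.*

*(a) For every Beta prior there is a web with $N$ domains, each containing half of the items, and a target with expected loss at least $1/(36\rho(\max_j\alpha_j))$.*

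*(b) If all hyperparameters equal $\gamma$, the expected loss is at most $2N/m+4/\rho(\gamma)$ for every web with $N$ domains and every target.*

On the webs in part (a), the empirical prior is always $\alpha_j=\kappa_1/2$, $\beta_j=\kappa_2/2$. With $\kappa_1=2$, its worst-case expected loss is therefore at least

$$\tfrac1{36}(m+1)^{-1/(N-1)}.$$

With only 30 domains, guaranteeing an expected loss of 1% takes more than $10^{12}$ examples.

Proposition 1 leaves room for very weak priors, for priors adapted to the web, and for carefully selected seeds. Our main result treats all of these at once.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $k=\varepsilon^{-C}$ and $N\ge k$. There is a web with between $N/2$ and $N$ domains in which each item lies on at most $k$ domains, all domains have the same size, this size is between $N/k$ and $N$, and the following hold.*

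*(a) For every domain $R$, with probability at least $1-\varepsilon$, two independent uniform items of $R$ lie together on no other domain.*

*(b) For every Beta prior, all but an $\varepsilon$ fraction of the domains $R$ have this property: for every seed with at most $|R|/k$ distinct items outside $R$, the best $\lfloor |R|/\varepsilon\rfloor$ non-seed items include at most $\varepsilon|R|$ members of $R$.*

The proof treats rewards and penalties separately. Because the reward is concave in $t_j$, a seed that rewards the target also rewards many overlapping domains. Meanwhile, most unseen relevant items pay penalties on domains that the seed has not reached. Section 4 gives the construction, and all proofs are in the supplement.

Part (b) puts no limit on the number of correct seed items. If the seed contains at most half of $R$, the average precision on the rest of $R$ is at most $3\varepsilon$. Indeed, at most a $2\varepsilon$ fraction of the rest appears in the first $|R|/\varepsilon$ non-seed positions, and precision at every later position is at most $\varepsilon$. Since incorrect seed items are allowed, part (b) also applies after $|R|/k$ rounds of implicit feedback from a correct seed.

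Some exceptional domains are unavoidable, because a prior can favor one domain and nearly switch off the others. In our proof the exceptions depend only on the ordering of the $\alpha_j$ and the ordering of the $\beta_j$. Rescaling them by factors $\kappa_1,\kappa_2$ therefore cannot help, even if those factors are chosen with knowledge of $R$ and $S$.

The list size in Theorem 1 has the largest possible order. On any web, a sufficiently weak prior and at most $N$ selected examples rank the target perfectly (Remark S1).

We can now give the minimax rates. Let $L$ denote expected loss, let $W$ range over webs with $N$ domains, and define

$$L_{\rm fixed}=\inf_{\alpha_j,\beta_j\ge\gamma}\ \sup_W\max_R L,\qquad L_{\rm tuned}=\sup_W\ \inf_{\alpha_j,\beta_j>0}\ \max_R L.$$

Define $L_{\rm any}$ like $L_{\rm tuned}$, with the infimum taken over all ranking algorithms that see the web and the seed.

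**Theorem 2** *For all $N\ge3$, $m\ge1$ and $\gamma>0$, up to absolute constant factors,*

$$L_{\rm fixed}\asymp\min\Big\{1,\ \frac Nm+\Big(1+\frac m\gamma\Big)^{-1/(N-1)}\Big\},$$

$$L_{\rm tuned}\asymp\min\Big\{1,\frac Nm\Big\},\qquad L_{\rm any}\asymp\min\Big\{1,\frac{\log N}m\Big\}.$$

The third rate is standard and is included for comparison. It is attained by the *size principle*, which lists first a smallest domain containing the seed. For fixed $\gamma$ and a sufficiently small constant loss, the three settings require exponentially, linearly and logarithmically many examples in $N$.

The independence assumption is not responsible for these gaps.

**Proposition 2** *For every web there are independent two-point priors on the $\theta_j$, depending only on $N$ and the ordering of the domain sizes, under which Bayesian Sets lists first a smallest domain containing the seed, whenever one exists. Its expected loss is then at most $(1+\log N)/m$ for every target and every $m$.*

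## 4 Constructions

We describe two webs. The first proves Proposition 1(a). The second, built in two steps, proves Theorem 1 and the lower bound on $L_{\rm tuned}$.

### 4.1 A list with unusual members

Given the prior, choose $j$ with $\alpha_j$ largest, and let $R=A_j$. For $i\ne j$, put $\sigma_i=1$ if $\alpha_i\le\beta_i$ and $\sigma_i=0$ otherwise. Let $d=\lceil8\rho(\alpha_j)\rceil$ and let $n\ge2m$ be an integer. Table 1 gives the items. Every domain contains $dn$ of the $2dn$ items.

**Table 1** The web for Proposition 1(a)

| Kind | Number | $x_j$ | $x_i$ for $i\neq j$ |
|---|---|---|---|
| Usual | $(d-1)n$ | 1 | $\sigma_i$ |
| Unusual | $n$ | 1 | $1-\sigma_i$ |
| Decoy | $n$ | 0 | $\sigma_i$ |
| Filler | $(d-1)n$ | 0 | $1-\sigma_i$ |

The dimension-free bound of Letham et al. assumes that no feature is constant on the relevant items. Declaring one filler relevant meets this assumption, and leaves our lower bound unchanged in the limit $n\to\infty$.

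### 4.2 A block of overlapping domains

Let $K\ge K_0$ be an integer, where $K_0$ is a sufficiently large absolute constant. Choose a prime $q\in[K^5,2K^5]$ and set

$$q'=\lceil q/K\rceil,\qquad h=48K^3,\qquad g=q^4,\qquad s=q+q'.$$

A block has *ordinary types*, indexed by $\mathbb F_q\times\mathbb F_q^2$, and *hub types*, indexed by $[q']\times[h]$. The total number of types is $r=q^3+hq'\le2q^3$. Hubs play the role of items that are mentioned almost everywhere.

We define $g$ sets of types $C_1,\dots,C_g$, one for each pair $z_0,z_1\in\mathbb F_q^2$. Each consists of the line $\{(a,z_0+az_1):a\in\mathbb F_q\}$ together with the graph of a function $[q']\to[h]$, so it has $s$ types. By Lemma S1, the functions can be chosen so that:

**(B)** Two different sets $C_i$ share at most one ordinary type and at most $2q'/h$ hub types.

### 4.3 Linking the blocks

Let $\lambda=2gKr$ and let $P\ge K^{100}$ be prime. Take $\lambda P$ copies of the block, indexed by $(\ell,z)\in[\lambda]\times\mathbb F_P$, and call $\ell$ the *layer*. A *slot* is a type in a particular block. There are two kinds of items.

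**Linking items:** There is one for each $(a,c)\in\mathbb F_P^2$. In each layer $\ell$ it occupies one slot of the block $(\ell,a+\ell c)$. Each block thus has $P$ linking items, and two blocks have at most one in common. By Lemma S1, the slots can be assigned so that:

**(W1)** Every slot has between $(1-1/K)P/r$ and $(1+1/K)P/r$ linking items.

**(W2)** For every set of $\lambda P/K$ slots, at most $P^2/(K^2r)$ linking items occupy $g$ or fewer slots of that set.

**Local items:** Each of these occupies a single slot. Given an integer $D\ge D_0:=\lceil(1+2/K)P/r\rceil$, we add local items until every slot has exactly $D$ items. By (W1), each slot has at least $D/(K+2)\ge D/(2K)$ local items.

Each block contributes $g$ domains. Its $i$th domain consists of the items occupying a slot of that block with type in $C_i$. The web has $\lambda Pg$ domains, each of size $sD$, and an item lies on at most $\lambda g$ of them.

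Adding a directory domain that contains every item would shift all scores equally. The failure therefore persists if candidates must share a domain with two seed items, as they do in pairwise source discovery.

## 5 Related work

Bayesian Sets is due to Ghahramani and Heller (2005). The closest work to ours is that of Letham et al. (2013), which bounds the expected score and also shows that the score is not uniformly stable. We know of no earlier minimax bounds for the ranking.

Bayesian Sets resembles naive Bayes. Domingos and Pazzani (1997) show that naive Bayes can be optimal despite dependence. Ng and Jordan (2001) and Zheng et al. (2023) obtain sample sizes logarithmic in the dimension, under distributional assumptions that we do not make. That duplicated features are overcounted is a familiar observation, and it underlies Sect. 4.1.

Several algorithms are known to need a linear number of mistakes or examples when few features matter. Kivinen et al. (1997) prove this for additive online algorithms, and Ng (2004) for rotationally invariant ones. Theorem 1 is in the same spirit, but Bayesian Sets belongs to neither class, and its prior may treat every feature differently.

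The size principle comes from Tenenbaum (1999). Cohen et al. (2024) prove logarithmic precision and recall guarantees for it in a more general model, and we claim no novelty for that rate. As $\gamma\to0$, the argument for Proposition 1(b) reduces to the analysis of Valiant's (1984) elimination algorithm for conjunctions.

Vyas et al. (2009) found empirically that the choice of seed strongly affects set expansion. Selecting examples with knowledge of the target is the subject of teaching theory (Goldman and Kearns 1995), which Zhu (2013) develops for conjugate Bayesian learners. Theorem 1 can be read as a teaching lower bound that holds across the whole Beta family. Its combinatorial ingredients are standard: polynomial set systems with small intersections, as in Nisan and Wigderson (1994), and pairwise independent sampling.

## 6 Conclusions

Generalization of the Bayesian Sets score does not extend to a dimension-free guarantee for its ranking. When the target is a feature, a fixed Beta prior needs exponentially many examples in the worst case. Tuning the prior reduces this to linearly many, and selecting the seed gives no further gain in order. A two-point prior needs only logarithmically many.

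The constants in Theorem 1 are large, and our model omits the caps on page length and search results used in practice. The theorem permits a small fraction of correct items at the very top, so it does not bound Precision@10. Proposition 2 relies on an exact expert and is not proposed as a practical prior. Finding a prior with a similar guarantee for incomplete and noisy experts is a natural next problem.

# Supplement: Proofs

Section S1 treats fixed priors. Section S2 proves Theorem 1, and Sect. S3 proves Proposition 2 and Theorem 2.

## S1 Fixed priors

*Proof of Proposition 1(a).* Use the web of Sect. 4.1, and write $\alpha=\alpha_j$ and $\rho=\rho(\alpha)>1$. Let $t$ count the unusual entries of the seed. Since $\mathbb Et=m/d$, Markov's inequality gives $t\le m/(4\rho)$ with probability at least $1/2$. Suppose this holds.

Let $\gamma_i$ and $\gamma_i'$ be the smaller and larger of $\alpha_i,\beta_i$. By (1), the score of a decoy minus the score of an unusual item is

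$$\sum_{i\ne j}\Big[\log\Big(1+\frac{m-t}{\gamma_i}\Big)-\log\Big(1+\frac t{\gamma_i'}\Big)\Big]-(N-1)\log\rho.\tag{S1}$$

Since $\gamma_i'\ge\gamma_i$, $\gamma_i\le\alpha$ and $t\le m/2$, each bracket is at least

$$\log\frac{\gamma_i+m-t}{\gamma_i+t}\ge\log\frac{\alpha+m-t}{\alpha+t}.$$

Because $N\ge3$, we have $\rho\le\sqrt{1+m/\alpha}\le1+m/(2\alpha)$, so $\alpha(\rho-1)\le m/2$. Also $t(1+\rho)<m/2$. Adding these gives $\alpha+m-t>\rho(\alpha+t)$, so (S1) is positive.

Thus all $n$ decoys precede the non-seed unusual items, of which there are at least $n/2$. Either all of those unusual items miss the first $dn$ positions, or all the decoys are in those positions. In both cases the loss is at least $1/(2d)$. The expected loss is at least $1/(4d)\ge1/(36\rho)$. □

*Proof of Proposition 1(b).* Let $R=A_j$ and $\rho=\rho(\gamma)$. Let $c_i(x)$ count the seed entries that agree with $x$ on feature $i$, so that $G_S(x)=\sum_i\log(1+c_i(x)/\gamma)$. An item outside $R$ has $c_j=0$, and scores at most $(N-1)\log(1+m/\gamma)$. For $x\in R$,

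$$G_S(x)=N\log(1+m/\gamma)-\sum_{i\ne j}\log\frac{\gamma+m}{\gamma+c_i(x)}.$$

For $1\le c\le m$ we have $(\gamma+m)/(\gamma+c)\le m/c$. By the arithmetic–geometric mean inequality, $x$ therefore beats every item outside $R$ whenever

$$c_i(x)\ge1\ \text{ for all } i\ne j,\qquad \frac1{N-1}\sum_{i\ne j}\frac m{c_i(x)}<\rho.\tag{S2}$$

Such an $x$ is among the first $|R|$ items.

Now draw $x$ uniformly from $R$, independently of the seed. Among these $m+1$ exchangeable draws, $c_i(x)+1$ is the number sharing the $i$th feature value of $x$. The reciprocals of these numbers, summed over all the draws, give the number of distinct values, which is at most 2. Hence $\mathbb E[1/(c_i+1)]\le2/(m+1)$. It follows that

$$\mathbb P(c_i=0)\le\frac2{m+1},\qquad \mathbb E\Big[\frac m{c_i}\,;\ c_i\ge1\Big]\le\mathbb E\Big[\frac{2m}{c_i+1}\Big]\le4.$$

By the union bound and Markov's inequality, (S2) fails with probability at most $2N/m+4/\rho$. □

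**Remark S1** Choose one item of $R$. For each feature that is not constant on $R$, add an item of $R$ with the opposite value. This seed has $m\le N$, and $c_i(x)\ge1$ for all $i$ and all $x\in R$. With $\gamma=N^{-N}$ we have $\rho>N$, so (S2) holds throughout $R$ and the loss is zero.

## S2 Arbitrary Beta priors and selected seeds

We use the notation of Sects. 4.2 and 4.3. Note that $g\le16K^{20}$, $r\le16K^{15}$ and $\lambda\le512K^{36}<P$. Inequalities between the parameters below hold because $K\ge K_0$. We first check that the web exists.

**Lemma S1** *The choices in Sects. 4.2 and 4.3 can be made so that (B), (W1) and (W2) hold.*

*Proof.* Distinct lines share at most one point. Choose the $g$ functions independently and uniformly. Two of them agree in $\mathrm{Binomial}(q',1/h)$ places. By the Chernoff bound, (B) fails with probability at most

$$g^2e^{-q'/(3h)}\le256K^{40}e^{-K/144}<1.$$

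Next, choose the type of each linking item in each of its blocks independently and uniformly. The count in a slot is $\mathrm{Binomial}(P,1/r)$. By Hoeffding's inequality, (W1) fails with probability at most

$$2\lambda Pr\,e^{-2P/(Kr)^2}\le2P^2e^{-\sqrt P}<1/2.$$

For (W2), fix a set $\Gamma$ of $\lambda P/K$ slots. Let $X$ count the slots of $\Gamma$ occupied by a uniformly random linking item, with the types also random. For $\ell\ne\ell'$, the pair $(a+\ell c,a+\ell'c)$ is uniform on $\mathbb F_P^2$. The item's slots are therefore pairwise independent, and each is uniform in its layer. Thus $\mathbb EX=|\Gamma|/(Pr)=2g$ and $\operatorname{Var}X\le2g$. Chebyshev's inequality gives

$$\mathbb P(X\le g)\le\frac2g\le\frac1{2K^2r}.$$

The number of linking items occupying at most $g$ slots of $\Gamma$ is a sum of $P^2$ independent indicators, with mean at most $P^2/(2K^2r)$. By Hoeffding's inequality, it exceeds $P^2/(K^2r)$ with probability at most

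$$e^{-P^2/(2K^4r^2)}\le e^{-2\lambda Pr},$$

where we used $P\ge4\lambda K^4r^3$. There are at most $2^{\lambda Pr}$ sets $\Gamma$, so (W2) also fails with probability less than $1/2$. □

The next lemma controls the rewards within one block. Fix a prior and a block, and index the block's domains by $[g]$. Put

$$M=8K^2,\qquad H=M+4h\le\frac q{2K}.$$

For each type $y$, consider the domains $i$ with $y\in C_i$. Select the $H$ of them with smallest $\alpha_i$, breaking ties by index, or all of them if there are fewer than $H$. A domain is *favored* if it is selected for some type. At most $rH\le g/K$ domains of the block are favored.

Given a seed, the total reward of type $y$ is

$$\phi(y)=\sum_{i:\,y\in C_i}u_i.$$

**Lemma S2** *If $j$ is not favored, then for every seed there is a threshold $\tau$ such that*

*(i) at least $2K^2s$ types have $\phi(y)\ge\tau$;*

*(ii) at most $2s/K$ types in $C_j$ have $\phi(y)>\tau$.*

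*Proof.* Let $T$ consist of the $M$ indices other than $j$ with largest $u_i$. Set

$$J=[g]\setminus(T\cup\{j\}),\qquad U=\sum_{i\in J}u_i,\qquad \psi(y)=\sum_{i\in J:\,y\in C_i}u_i,\qquad\tau=\frac U{2h}.$$

We first show that

$$u_j\le U/(4h).\tag{S3}$$

This is immediate if $t_j=0$. Otherwise, let $I=\{i\in[g]\setminus\{j\}:\alpha_i\le\alpha_j\}$, and let $t_i'\le t_j$ count the seed entries in $A_i\cap A_j$. Since $j$ is not favored, every item of $A_j$ lies on at least $H$ domains in $I$. Thus $\sum_{i\in I}t_i'\ge Ht_j$, and so

$$\sum_{i\in I\setminus T}t_i'\ge(H-M)t_j=4ht_j.$$

For $i\in I$, concavity gives $u_i\ge\log(1+t_i'/\alpha_j)\ge(t_i'/t_j)u_j$. Summing over $I\setminus T\subseteq J$ proves (S3).

We now prove (ii). By (B), at most $M$ ordinary types of $C_j$ belong to some $C_i$ with $i\in T$. Also by (B), the sum of $\psi$ over the ordinary types of $C_j$ is at most $U$, so at most $4h$ of them have $\psi(y)>U/(4h)$. Every other ordinary type of $C_j$ has $\phi(y)=u_j+\psi(y)\le\tau$, by (S3). Counting all the hubs of $C_j$ as exceptions, the total is at most $H+q'\le2q/K\le2s/K$.

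For (i), it suffices to find $4K^2q$ types, since $s\le2q$. Suppose first that $u_i\ge U/h$ for some $i\in J$. Then $u_i\ge\tau$ for every $i\in T$, and these $M$ domains cover at least $Mq-\binom M2\ge Mq/2=4K^2q$ ordinary types.

Otherwise $u_i<U/h$ for all $i\in J$, and in particular $U>0$. For a uniform hub type, (B) gives

$$\mathbb E\psi=\frac Uh,\qquad \mathbb E\psi^2\le\frac1h\sum_{i\in J}u_i^2+\frac{2U^2}{h^2}\le\frac{3U^2}{h^2}.$$

The Paley–Zygmund inequality gives $\mathbb P(\psi\ge\frac12\mathbb E\psi)\ge(\mathbb E\psi)^2/(4\mathbb E\psi^2)\ge1/12$. Hence at least $hq'/12\ge4K^2q$ hubs have $\phi\ge\psi\ge\tau$. □

The key lemma brings in the penalties. It shows that most unseen linking items of the target pay more in other blocks than a local item can pay in the target's block.

**Lemma S3** *Let $D\ge D_0$. For every Beta prior, all but a $3/K$ fraction of the domains $R$ have the following property. For every seed, with $n_{\rm out}$ distinct items outside $R$, all but at most*

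$$\frac{5sP}{Kr}+\lambda n_{\rm out}$$

*of the non-seed linking items of $R$ score strictly below at least $K|R|$ items.*

*Proof.* For a block $B$, let $\beta(B)$ be the smallest $\beta_i$ among its domains. Call the $\lambda P/K$ blocks with smallest $\beta(B)$ *severe*. In each severe block, mark one slot of a domain attaining $\beta(B)$. Make all arbitrary choices by index.

Call a linking item *light* if it occupies at most $g$ marked slots. By (W2) there are at most $P^2/(K^2r)$ light items. Each occupies $\lambda$ of the $\lambda P$ blocks, so a block has on average at most $P/(K^2r)$ of them. At most a $1/K$ fraction of the blocks therefore have more than $P/(Kr)$.

Exclude the domains of those blocks, the domains of severe blocks, and all favored domains. This excludes at most a $3/K$ fraction, and does not depend on the seed.

Let $R$ be a remaining domain, in block $B$. Fix a seed and take $\tau$ from Lemma S2. Set aside a non-seed linking item $x\in R$ in any of three cases.

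1. *Its type in $B$ has $\phi>\tau$.* By Lemma S2(ii) and (W1), there are at most $(2s/K)(2P/r)$ such items.
2. *It is light.* There are at most $P/(Kr)$ such items.
3. *It shares a block $B'\ne B$ with a seed item $x'$.* The only item occupying both $B$ and $B'$ is $x$, so $x'\notin R$. The seed items outside $R$ occupy at most $\lambda n_{\rm out}$ blocks, and each such block $B'$ accounts for at most one $x$.

The total is within the stated bound.

Let $b=\log(1+m/\beta(B))>0$, and consider a non-seed linking item $x\in R$ that was not set aside. Block $B$ contributes at most $\tau$ to $F_S(x)$. Its other blocks contain no seed items, so each of their domains containing $x$ contributes $-\log(1+m/\beta_i)<0$.

The item occupies at least $g+1$ marked slots. These lie in distinct severe blocks $B'$, each with $B'\ne B$ and $\beta(B')\le\beta(B)$. Each such block contributes at most $-b$. Therefore

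$$F_S(x)\le\tau-(g+1)b.$$

On the other hand, every domain of $B$ has $v_i\le b$. A local item $z$ of $B$ whose type has $\phi\ge\tau$ thus satisfies

$$F_S(z)\ge\tau-gb>F_S(x).$$

By Lemma S2(i), there are at least $2K^2s\cdot D/(2K)=K|R|$ such local items. □

*Proof of Theorem 1.* Let $K=\max\{K_0,\lceil12/\varepsilon\rceil\}$, and choose the absolute constant $C$ so that $k\ge K^{200}$ for all $\varepsilon\le1/2$. By Bertrand's postulate there is a prime

$$P\in\big[N/(2\lambda g),\,N/(\lambda g)\big],\tag{S4}$$

and $N\ge k$ implies $P\ge K^{100}$. Take $D=D_0$, so that $P/r\le D\le(1+3/K)P/r$. The number of domains is between $N/2$ and $N$. An item lies on at most $\lambda g\le k$ of them, and their size satisfies $N/k\le sD\le P\le N$.

For (a), all slots have the same size, so two independent uniform items of $R$ have independent uniform types among its $s$ types. With probability at least $1-2q'/s-1/s\ge1-5/K$, these types are ordinary and distinct. The items then share no other block, and by (B) they share no other domain in this block.

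For (b), let $R$ satisfy Lemma S3, and let $n_{\rm out}\le|R|/k\le|R|/(\lambda K)$. The lemma has at most $6|R|/K$ exceptional items. By (W1), each slot has at most $4P/(Kr)$ local items, so $R$ has at most $4|R|/K$ of them.

Apart from these $10|R|/K\le\varepsilon|R|$ items, every non-seed member of $R$ scores strictly below at least $K|R|$ items. The seed has at most $2|R|$ distinct items, so at least $(K-2)|R|\ge|R|/\varepsilon$ non-seed items precede it. □

## S3 The minimax rates

*Proof of Proposition 2.* Number the domains in nonincreasing order of size, and put $\eta_j=2^{-2^jN}$. Give $\theta_j$ the values $\eta_j$ and $1$ with probabilities in the ratio $1:\eta_j$.

The prior predictive odds of $x_j=1$ are $2\eta_j/(1-\eta_j)$. The posterior predictive odds are $\eta_j/(1-\eta_j)$ if $t_j<m$, and $(1+\eta_j^{-m})\eta_j/(1-\eta_j)$ if $t_j=m$. Up to an additive constant,

$$\log_2\frac{p(x\mid S)}{p(x)}=\sum_jx_j\Big(\mathbb 1_{[t_j=m]}\log_2(1+\eta_j^{-m})-1\Big).$$

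Let $j$ be the largest index with $t_j=m$. An item in $A_j$ scores more than $mN2^j-N$. An item outside it scores at most $\sum_{i<j}mN2^i=mN2^j-2mN$. Hence $A_j$, a smallest domain containing the seed, is listed first.

For a seed drawn from $R$ we have $|A_j|\le|R|$, so the loss is at most $|R\setminus A_j|/|R|$. A domain missing more than a fraction $z$ of $R$ contains the seed with probability at most $e^{-mz}$. The expected loss is therefore at most

$$\int_0^\infty\min\{1,Ne^{-mz}\}\,dz=\frac{1+\log N}m.\qquad\square$$

*Proof of Theorem 2.* The upper bounds follow from Proposition 1(b), its limit as $\gamma\to0$, and Proposition 2. For the lower bounds, note that $L_{\rm any}\le L_{\rm tuned}\le L_{\rm fixed}$. We may also pad a web with empty domains, which does not change (2).

*Arbitrary algorithms.* Let $d=\min\{m,\lfloor\log_2N\rfloor\}$. Take $d$ pairs of items and $2m-d$ common items. Form $2^d$ domains, each containing the common items and one item from each pair, and choose the target uniformly among them.

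Let $Z$ count the pairs that the seed misses, so $\mathbb EZ=d(1-1/(2m))^m\ge d/2$. Given the seed, $2m-Z$ items are certainly relevant, and every other item is relevant with probability at most $1/2$. Any $2m$ items therefore miss at least $Z/2$ relevant items in conditional expectation. This gives $L_{\rm any}\ge d/(8m)$.

*Tuned priors.* Fix $K=K_0$. For $N<K^{200}$, the preceding bound suffices after adjusting the constant. Otherwise use the web of Sect. 4.3, with $P$ as in (S4) and $D=D_0+2m$. Given any prior, choose $R$ satisfying Lemma S3.

By (W1), $R$ has at least $(1-1/K)sP/r$ linking items. Each appears in the seed with probability at most $m/|R|\le1/2$, and $n_{\rm out}=0$. By Lemma S3, the expected number of them outside the first $|R|$ positions is at least

$$\Big(\frac{1-1/K}2-\frac5K\Big)\frac{sP}r\ge\frac{sP}{4r}.$$

Dividing by $|R|=sD\le2s(P/r+m)$ gives

$$L_{\rm tuned}\ge\frac{P/r}{8(P/r+m)}.$$

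Since $K$ is an absolute constant, $P/r\asymp N$, which is the required bound.

*Fixed priors.* If all hyperparameters are at least $\gamma$, then $\rho(\max_j\alpha_j)\le\rho(\gamma)$. Proposition 1(a) therefore gives

$$L_{\rm fixed}\ge\max\Big\{L_{\rm tuned},\ \frac1{36\rho(\gamma)}\Big\},$$

which has the stated order. □
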